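# INTERIOR PENALTY METHODS FOR MINIMAX PROBLEMS WITHOUT A STRICTLY FEASIBLE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite dimensional convex-concave minimax problems in which concave inequality constraints are treated by a barrier, and equality constraints with convex residuals by an exterior penalty. The inequalities must be strictly solvable, but not necessarily together with the equalities.

For differentiable convex barrier and penalty terms, we give a necessary and sufficient condition under which, in every feasible problem, all cluster points of the penalized saddle points are solutions.

Sasai's penalty function satisfies this condition. Hence Slater's condition can be deleted from his convergence theorem, and bounded constraint sets can be replaced by a nonempty bounded set of saddle points. If the inequalities define bounded sets, even feasibility is unnecessary: the cluster points are saddle points on the sets of least violation. For bounded feasible problems with affine equalities, we also find the best exponent in the upper bound for the duality gap of his method.

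## INTRODUCTION

The combination of an inverse barrier with a quadratic exterior penalty goes back to A. V. Fiacco and G. P. McCormick [1]. H. Sasai [2] carried it over to minimax problems. He proved that a subsequence of the penalized saddle points tends to a solution, provided that the inequalities define bounded sets and Slater's condition holds. The latter asks for a point which satisfies the equalities and, strictly, all the inequalities.

J. Hartung [3] later gave an interior method for games on noncompact sets. H. Attouch and R. J.-B. Wets [4] developed a general convergence theory for saddle functions.

For minimization, part of the picture without Slater's condition is known. A feasible limit of approximately stationary points of a convex program is optimal if an asymptotic complementarity condition holds; see G. Haeser, O. Hinder and Y. Ye [5, Lemmas 1 and 2] and the references there. That condition holds when the products of the barrier multipliers and the constraint values tend to zero. This covers the logarithmic barrier, and we do not regard that case as new. The use of combined interior and exterior penalties for inconsistent linear and convex programs appears in the work of L. D. Popov [6].

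For Sasai's function these products need not tend to zero, and neither need the penalty terms. With the constraints $x\ge0$ and $|x|^{1/2}=0$, which his convexity assumptions allow, the penalty is $r/x+x/r\ge2$.

We show that the method converges all the same, because the barrier products are cancelled in the limit by those of the exterior penalty (Theorems 1 and 2). We then determine exactly which methods of this type converge without Slater's condition (Theorem 3). Sasai's choice of weights lies on the border: if the exterior weight grows faster by an unbounded factor, convergence can fail. Finally we give error estimates with best possible exponents for the duality gap (Theorem 4).

To our knowledge, the borderline case, the characterization and the exponents are new even for minimization.

## STATEMENT OF PROBLEM

The variables $x$ and $u$ range over Euclidean spaces. We are given real-valued functions $f(x,u)$ and

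$$g_i(x)\ (i\le I),\qquad \varphi_j(x)\ge0\ (j\le J),\qquad h_k(u)\ (k\le K),\qquad \psi_\ell(u)\ge0\ (\ell\le L).$$

Put

$$X_1=\{x: g_i(x)\ge0\ \forall i\},\qquad X_1^0=\{x:g_i(x)>0\ \forall i\},$$

$$X_2=\{x:\varphi_j(x)=0\ \forall j\},\qquad X=X_1\cap X_2,$$

and define $U_1,U_1^0,U_2,U$ in the same way from $h_k$ and $\psi_\ell$.

**Original Problem (O).** Find $(\hat x,\hat u)\in X\times U$ with $f(\hat x,u)\le f(\hat x,\hat u)\le f(x,\hat u)$ for all $(x,u)\in X\times U$.

By a *method* we mean two sequences of convex $C^1$ functions:

- barriers $b_n:(0,\infty)\to\mathbb R$, nonincreasing, with $b_n(0+)=\infty$ and $\lim_n b_n(t)=0$ for each $t>0$;
- exterior penalties $e_n:[0,\infty)\to[0,\infty)$, not identically zero, with $e_n(0)=0$ and $\lim_n e_n(\sigma)=\infty$ for each $\sigma>0$.

We set $b_n(t)=\infty$ for $t\le0$ and

$$A_n(x)=\sum_i b_n(g_i(x))+\sum_j e_n(\varphi_j(x)),\qquad B_n(u)=\sum_k b_n(h_k(u))+\sum_\ell e_n(\psi_\ell(u)).$$

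**Approximation Problem (A).** For each $n$, find a saddle point on $X_1^0\times U_1^0$ of

$$P_n(x,u)=f(x,u)+A_n(x)-B_n(u).$$

Our main example, for equalities $\tilde g_j(x)=0$, $\tilde h_\ell(u)=0$ and positive weights $r_n,\rho_n\to0$, is

$$P_n=f+\sum_i\frac{r_n}{g_i}+\sum_j\frac{\tilde g_j^2}{\rho_n}-\sum_k\frac{r_n}{h_k}-\sum_\ell\frac{\tilde h_\ell^2}{\rho_n}.\tag{1}$$

Here $b_n(t)=r_n/t$, $\varphi_j=\tilde g_j^2$, $\psi_\ell=\tilde h_\ell^2$ and $e_n(\sigma)=\sigma/\rho_n$. For affine equalities we may instead take $\varphi_j=|\tilde g_j|$, $\psi_\ell=|\tilde h_\ell|$ and $e_n(\sigma)=\sigma^2/\rho_n$. Sasai's function is (1) with $\rho_n=r_n$.

Write $\beta_n=-b_n'$, a nonnegative nonincreasing function with $\beta_n(0+)=\infty$. Define $s_n>0$ by $e_n(s_n)=1$. Then $s_n\to0$, and convexity gives

$$\beta_n(t)\to0\quad(t>0),\qquad e_n'(\sigma)\ge\frac1{s_n}\quad(\sigma\ge s_n),\qquad e_n'(\sigma)\le\frac2{s_n}\quad\Big(\sigma\le \frac{s_n}2\Big).\tag{2}$$

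## THEOREMS

We use three conditions on the problem.

(c₁): $f$ is continuous, convex in $x$ and concave in $u$.

(c₂): $g_i,h_k$ are concave and $\varphi_j,\psi_\ell$ are convex. In particular they are continuous.

(c₃): $X_1^0$, $U_1^0$, $X$ and $U$ are nonempty.

Condition (c₃) says only that Probs. (A) and (O) have nonempty domains. In [2] it is further assumed that $X_1,U_1$ are bounded and that $X_1^0\cap X_2$ and $U_1^0\cap U_2$ are nonempty.

We also use two conditions on the method. Both pass to subsequences.

(p₁): $\displaystyle\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup\{t\beta_n(t): Cs_n\le t\le1\}=0$.

(p₂): For every $C>1$, the sequence $s_n\min\{\beta_n(s_n/C),\,e_n'(Cs_n)\}$ is bounded.

**Remark.** Let $b_n(t)=r_nt^{-p}$ and $e_n(\sigma)=\sigma^q/\rho_n$, where $p>0$ and $q\ge1$. Then $s_n=\rho_n^{1/q}$ and $s_ne_n'(Cs_n)=qC^{q-1}$, so (p₂) holds. The supremum in (p₁) is $pr_n(Cs_n)^{-p}$. Thus (p₁) holds exactly when $r_n^q/\rho_n^p$ is bounded, as it is for Sasai's function. For $b_n(t)=-r_n\log t$, both conditions hold whatever $e_n$ is.

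**THEOREM 1.** Assume (c₂), (c₃), (p₁), (p₂), and let $f$ be continuous. Let $\varepsilon_n\to0$, and let $(x_n,u_n)\in X_1^0\times U_1^0$ satisfy

$$P_n(x_n,u)-P_n(x,u_n)\le\varepsilon_n\quad\text{for all }(x,u)\in X_1^0\times U_1^0.\tag{3}$$

Then every cluster point of $(x_n,u_n)$ solves Prob. (O).

Solutions of Prob. (A) satisfy (3) with $\varepsilon_n=0$. The proof needs two lemmas, in which (c₂), (c₃), (p₁), (p₂) are assumed and $D$ is a closed ball meeting both $X_1^0$ and $X$. The function $A_n$ is convex and lower semicontinuous, so the minima below are finite and attained.

**LEMMA 1.** Let $F$ be a real-valued convex function, and let $y_n$ minimize $F+A_n$ on $D$. Then every cluster point of $y_n$ belongs to $X$ and minimizes $F$ on $X\cap D$.

PROOF. We may assume $y_n\to\hat y$, and we pass freely to further subsequences. Suppressing the index $n$, put

$$t_i=g_i(y_n),\quad \sigma_j=\varphi_j(y_n),\quad \lambda_i=\beta_n(t_i),\quad \mu_j=e_n'(\sigma_j),\quad \mu=\max_j\mu_j,$$

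$$\Delta_n=\sum_i\lambda_it_i-\sum_j\mu_j\sigma_j .$$

For $z\in D$ and small $\theta\ge0$, the value of $F+A_n$ at $(1-\theta)y_n+\theta z$ is at most

$$(1-\theta)F(y_n)+\theta F(z)+\sum_i b_n\big((1-\theta)t_i+\theta g_i(z)\big)+\sum_j e_n\big((1-\theta)\sigma_j+\theta\varphi_j(z)\big),$$

with equality at $\theta=0$. The derivative of this expression at $0$ is therefore nonnegative, that is,

$$F(y_n)-F(z)\le\Delta_n-\sum_i\lambda_ig_i(z)+\sum_j\mu_j\varphi_j(z)\qquad(z\in D).\tag{4}$$

If $\omega$ is the oscillation of $F$ on $D$, it follows that

$$-\omega\le F(y_n)-F(z)\le\Delta_n\qquad(z\in X\cap D).\tag{5}$$

It suffices to prove $\sigma_j\to0$ and $\limsup\Delta_n\le0$. The latter is the complementarity condition of [5].

We may assume that $t_i/s_n\to\bar t_i\in[0,\infty]$ for each $i$. Let $S=\{i:\bar t_i<\infty\}$. The $t_i$ are bounded and $\beta_n(1)\to0$, so (p₁) gives

$$\lambda_it_i\to0\quad\text{and}\quad s_n\lambda_i\to0\qquad(i\notin S).\tag{6}$$

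Taking $z=x^0\in D\cap X_1^0$ in (4), we get

$$\sum_i\lambda_i\big(g_i(x^0)-t_i\big)\le\omega+\sum_j\mu_j\varphi_j(x^0).$$

Here $g_i(x^0)>0$, $t_i\to0$ for $i\in S$, and (6) applies to the other indices. Hence there are positive constants $C_1,C_2$ such that, for large $n$,

$$\lambda_i\le C_1(1+\mu)\quad(\text{all }i),\qquad t_i\le C_2s_n\quad(i\in S).\tag{7}$$

We claim that $s_n\mu$ is bounded. Otherwise we may assume that $s_n\mu\to\infty$ and that $\mu=\mu_j$ for a fixed $j$. By (2), $\sigma_j\ge s_n/2$ for large $n$, so $\mu\sigma_j\to\infty$. Since $\Delta_n\ge-\omega$, we may also assume that a fixed $i$ satisfies $\lambda_it_i\ge\mu\sigma_j/(2I)$. By (6), this $i$ lies in $S$. Using $\lambda_i\le2C_1\mu$ and $t_i\le C_2s_n$, we find

$$t_i\ge\frac{s_n}{8IC_1},\qquad \sigma_j\le4IC_1C_2s_n,\qquad \lambda_i\ge\frac{\mu}{4IC_2}.$$

For a large fixed $C$ we then have $s_n\beta_n(s_n/C)\ge s_n\lambda_i\to\infty$ and $s_ne_n'(Cs_n)\ge s_n\mu\to\infty$. This contradicts (p₂) and proves the claim.

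By (7) we may now assume that $s_n\lambda_i\to\bar\lambda_i$ and $s_n\mu_j\to\bar\mu_j$, with finite limits. Then $\sum_i\lambda_it_i\to\sum_{i\in S}\bar\lambda_i\bar t_i$, and so each $\mu_j\sigma_j$ is bounded by (5). By (2), $\sigma_j/s_n\le\max\{1,\mu_j\sigma_j\}$. Thus we may assume $\sigma_j/s_n\to\bar\sigma_j<\infty$. In particular $\sigma_j\to0$, and

$$\Delta_n\to\bar\Delta=\sum_{i\in S}\bar\lambda_i\bar t_i-\sum_j\bar\mu_j\bar\sigma_j .$$

Multiply (4) by $s_n$ and let $n\to\infty$ with $z$ fixed. We obtain

$$\sum_{i\in S}\bar\lambda_ig_i(z)\le\sum_j\bar\mu_j\varphi_j(z)\qquad\text{for every }z\in D.$$

This inequality no longer involves $n$. We may therefore put $z=y_n$ in it, divide by $s_n$, and pass to the limit a second time. The result is $\bar\Delta\le0$. ∎

**LEMMA 2.** Let $m_n=\min_DA_n$.

(a) For each $x\in X\cap D$ there are $y_n\in X_1^0\cap D$ with $y_n\to x$ and $A_n(y_n)-m_n\to0$.

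(b) If $z_n\in D$, $z_n\to z$ and $A_n(z_n)-m_n$ is bounded, then $z\in X$.

PROOF. (a) Apply Lemma 1 to $F=\epsilon|\cdot-x|$ with $\epsilon>0$. The minimizers tend to $x$ and satisfy $A_n\le m_n+\epsilon\operatorname{diam}D$. Letting $\epsilon$ decrease to zero slowly enough with $n$ gives the assertion.

(b) Let $A_n(z_n)-m_n\le C$, and apply Lemma 1 to $F=c|\cdot-z|$ with $c>0$. The minimizers satisfy $c|y_n-z|\le c|z_n-z|+C$, and their cluster points lie in $X$. Hence $\operatorname{dist}(z,X)\le C/c$ for every $c$. Since $X$ is closed, $z\in X$. ∎

Lemma 2 says that on $D$ the functions $A_n-m_n$ epi-converge to the indicator function of $X$. The remaining step is the usual one in the theory of [4].

PROOF OF THEOREM 1. We may assume $(x_n,u_n)\to(\hat x,\hat u)$. Let $D$ be a ball as above containing all $x_n$. Let $D'$ be such a ball for the variable $u$, and put $m_n'=\min_{D'}B_n$. For $(y,v)\in X_1^0\times U_1^0$, inequality (3) reads

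$$\begin{aligned}f(x_n,v)-f(y,u_n)&+[A_n(x_n)-m_n]+[B_n(u_n)-m_n']\\&\le\varepsilon_n+[A_n(y)-m_n]+[B_n(v)-m_n'].\end{aligned}\tag{8}$$

Given $x\in X\cap D$ and $u\in U\cap D'$, insert the sequences $y_n\to x$ and $v_n\to u$ of Lemma 2(a). The right side tends to zero. The two brackets on the left are nonnegative, and therefore bounded. Lemma 2(b) gives $(\hat x,\hat u)\in X\times U$.

Dropping these brackets, we obtain $f(\hat x,u)\le f(x,\hat u)$. Thus $(\hat x,\hat u)$ is a saddle point of $f$ on $(X\cap D)\times(U\cap D')$. Note that (3) has been used only at points of $D\times D'$. Since the balls can be taken arbitrarily large, the theorem follows. ∎

We turn to existence. Let $Z$ and $Z_n$ be the solution sets of Probs. (O) and (A). We use the minimax theorem in this form: a finite continuous convex-concave function on a product of nonempty compact convex sets has a saddle point [7, Corollary 37.6.2].

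**THEOREM 2.** Assume (c₁)–(c₃).

(a) If $X_1$ and $U_1$ are bounded, then $Z$ and all $Z_n$ are nonempty and bounded.

(b) If (p₁), (p₂) hold and $Z$ is nonempty and bounded, then $Z_n\ne\emptyset$ for large $n$, and

$$\sup\{\operatorname{dist}(\zeta,Z):\zeta\in Z_n\}\to0 .$$

PROOF. Take balls $D,D'$ and numbers $m_n,m_n'$ as above, and let $\omega$ be the oscillation of $f$ on $D\times D'$. The sets

$$\{x\in D:A_n(x)\le m_n+\omega\},\qquad\{u\in D':B_n(u)\le m_n'+\omega\}$$

are nonempty compact convex subsets of $X_1^0$ and $U_1^0$. Hence $P_n$ has a saddle point on their product. For any $u\in U_1^0\cap D'$, a point of $D$ outside the first set gives a larger value of $P_n(\cdot,u)$ than a minimizer of $A_n$ on $D$ does. The symmetric statement holds for the second set. So the set $Z_n'$ of saddle points of $P_n$ on $(X_1^0\cap D)\times(U_1^0\cap D')$ is nonempty.

For (a), take $D\supset X_1$ and $D'\supset U_1$, and apply the minimax theorem also to $f$ on $X\times U$.

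For (b), choose the balls so that the compact set $Z$ lies in the interior $G$ of $D\times D'$. Let $Z'$ be the set of saddle points of $f$ on $(X\cap D)\times(U\cap D')$. The sets $Z,Z',Z_n,Z_n'$ are convex. Since local minima of convex functions are global,

$$Z'\cap G=Z,\qquad Z_n'\cap G=Z_n\cap G .$$

If the intersection of a convex set with $G$ is nonempty and lies in a compact subset of $G$, then the whole convex set lies in $G$. Hence $Z'=Z$.

By the proof of Theorem 1, all cluster points of sequences chosen from the $Z_n'$ lie in $Z'$. By compactness, $\sup_{Z_n'}\operatorname{dist}(\cdot,Z)\to0$. For large $n$, therefore, $Z_n'$ lies in a compact subset of $G$, and the same convexity argument gives $Z_n=Z_n'$. ∎

For the function (1), feasibility can be dropped as well.

**COROLLARY 1.** Assume (c₁). Let $g_i,h_k$ be concave and $\tilde g_j^2,\tilde h_\ell^2$ convex. Let $X_1,U_1$ be bounded and $X_1^0,U_1^0$ nonempty. Put

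$$X^*=\operatorname*{argmin}_{X_1}\sum_j\tilde g_j^2,\qquad U^*=\operatorname*{argmin}_{U_1}\sum_\ell\tilde h_\ell^2 .$$

If $r_n/\rho_n$ is bounded, then (1) has saddle points for every $n$, and their distance from the set of saddle points of $f$ on $X^*\times U^*$ tends to zero.

PROOF. Use the single convex residual

$$\varphi=\max\Big\{\sum_j\tilde g_j^2-\min_{X_1}\sum_j\tilde g_j^2,\ 0\Big\},$$

the analogous $\psi$, and $e_n(\sigma)=\sigma/\rho_n$. The feasible sets become $X^*$ and $U^*$, while $P_n$ changes on $X_1^0\times U_1^0$ only by a constant. The Remark and Theorem 2 apply. ∎

If the constraints are consistent, then $X^*=X$ and $U^*=U$. Thus the case $\rho_n=r_n$ contains Theorem 1 of [2], without Slater's condition.

Next we show that (p₁) and (p₂) cannot be weakened. The example is built scale by scale, in the spirit of the ill-behaved central paths of [8]. Those paths approach the solution set, whereas our sequence stays away from it.

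**THEOREM 3.** Suppose that a method violates (p₁) or (p₂). Then there is a problem with $x\in\mathbb R^3$ and $u\in\mathbb R$ such that:

- (c₁)–(c₃) hold, $X_1$ and $U_1$ are bounded, and $f$ is quadratic;
- the only nontrivial residual is the absolute value of a linear function;
- $Z$ is a single point, and $\operatorname{dist}(Z_n,Z)\ge1/2$ for infinitely many $n$.

PROOF. We first choose a subsequence, constants $\delta\in(0,1]$ and $a\ge1$, and numbers $\theta_n$.

*Case 1: (p₁) fails.* Along a subsequence there are $\theta_n\le1$ with $\theta_n/s_n\to\infty$ and $\theta_n\beta_n(\theta_n)\ge\delta$, for some $\delta\in(0,1]$. Put $a=1$.

*Case 2: (p₁) holds and (p₂) fails for some $C$.* Along a subsequence, $s_n\beta_n(s_n/C)\to\infty$ and $s_ne_n'(Cs_n)\to\infty$. Put $\theta_n=s_n/C$, $\delta=1$ and $a=C^2$.

In both cases, for large $n$ we have $a\theta_n\ge s_n$ and $\theta_n\beta_n(\theta_n)\ge\delta>\beta_n(1)$. So there is $y_n\in[\theta_n,1]$ with $y_n\beta_n(y_n)=\delta$. By (2), $y_n\to0$. Put $\gamma=\delta/2$, and consider the equation

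$$\beta_n(t)=a\,e_n'\Big(a\Big(t+\frac\gamma{\beta_n(t)}\Big)\Big),\qquad0<t\le y_n .$$

As $t\downarrow0$, the left side tends to infinity and the right side stays bounded. At $t=y_n$, the left side is $\delta/y_n\le a/s_n$, and the right side is at least $a/s_n$ by (2). Hence there is a solution $t_n$. Define

$$\Lambda_n=\beta_n(t_n),\qquad z_n=t_n+\frac{\gamma}{\Lambda_n},\qquad \kappa_n=\frac{\delta}{y_n\Lambda_n}.$$

Then $0<z_n\le3y_n/2$, and

$$\Lambda_n\kappa_ny_n/2=\gamma,\qquad \Lambda_n\kappa_n=\beta_n(y_n),\qquad \Lambda_n=a\,e_n'(az_n).\tag{9}$$

We check that $\kappa_n\to0$. In Case 1, either $z_n\ge s_n$ and $\Lambda_n\ge1/s_n$, or $\Lambda_n\ge\gamma/z_n\ge\gamma/s_n$. So $y_n\Lambda_n\ge\gamma y_n/s_n\to\infty$. In Case 2, either $t_n\le s_n/C$ and $\Lambda_n\ge\beta_n(s_n/C)$, or $az_n\ge Cs_n$ and $\Lambda_n\ge e_n'(Cs_n)$. So $y_n\Lambda_n\ge s_n\Lambda_n/C\to\infty$.

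Thin the subsequence so that $y_n$ and $\kappa_n$ are at least halved from each term to the next. With $n$ running over this subsequence, put

$$\Omega_n(w,y)=\kappa_n\Big(y-\frac{y_nw}2\Big),\qquad\Omega=\sup_n\Omega_n .$$

The function $\Omega$ is finite and convex. It is nonnegative because $\Omega_n\to0$ pointwise. At $(1,y_n)$, the earlier affine functions are nonpositive and the later ones are at most $\kappa_ny_n/2$. Therefore

$$\Omega(1,y_n)=\Omega_n(1,y_n)=\gamma/\Lambda_n.\tag{10}$$

Write $x=(w,y,z)$ and $x^\circ=(1,0,0)$, and take the inequality constraints

$$g_1=y,\quad g_2=z-\Omega(w,y),\quad g_3=1-16\max\{|x-x^\circ|-\tfrac14,0\}^2,\quad h_1=1-u^2.\tag{11}$$

The function $g_3$ is concave, is at most $1$, and has a Lipschitz gradient. It equals $1$ for $|x-x^\circ|\le1/4$, and it is nonnegative exactly for $|x-x^\circ|\le1/2$. Let

$$\varphi_1=a|z|,\qquad\psi_1=0,\qquad f=\gamma w^2/2-u^2 .$$

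A feasible point has $z=0$ and $0\le y\le y_nw/2$ for all $n$. It follows that $X=\{(w,0,0):1/2\le w\le3/2\}$. The only solution of Prob. (O) is $x=(1/2,0,0)$, $u=0$.

By (10), the point $x_n=(1,y_n,z_n)$ satisfies $g_2(x_n)=t_n>0$. For large $n$ it also satisfies $g_3(x_n)=1$, and so lies in $X_1^0$. The convex function

$$\gamma w^2/2+b_n(y)+b_n\big(z-\Omega_n(w,y)\big)+b_n(1)+e_n(a|z|)$$

is a minorant of $\gamma w^2/2+A_n(x)$ and agrees with it at $x_n$. By (9), its three partial derivatives vanish at $x_n$. Hence $x_n$ minimizes $\gamma w^2/2+A_n$. Since $w^2$ is strictly convex, every minimizer has $w=1$. The variables $x$ and $u$ are separated in $P_n$, so every point of $Z_n$ has $w=1$. ∎

**COROLLARY 2.** A method makes all cluster points of solutions of Prob. (A) solve Prob. (O), in every problem satisfying (c₁)–(c₃), if and only if (p₁) and (p₂) hold. For the function (1), the exact condition is:

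(a) $r_n=O(\rho_n)$, for consistent equalities with convex squares;

(b) $r_n^2=O(\rho_n)$, for consistent affine equalities.

Moreover, the condition $r_n=O(\rho_n)$ in Corollary 1 is necessary even for affine equalities.

PROOF. The first assertion combines Theorems 1 and 3. For (a) and (b), use the Remark with $p=1$ and $q=1,2$. In the example of Theorem 3, take $\tilde g_1=|z|^{1/2}$ and $\tilde g_1=z$, respectively.

For the last assertion, let $r_n/\rho_n$ be unbounded. Apply Theorem 3 to $b_n(t)=r_n/t$ and $e_n(\sigma)=(2\sigma+\sigma^2)/\rho_n$. Since $s_n\le\rho_n/2$, we are in Case 1. On $X_1$ we have $z\ge0$, so $e_n(|z|)=((z+1)^2-1)/\rho_n$. Up to a constant, $P_n$ is therefore the function (1) with $\tilde g_1=z+1$, and $X^*$ is the segment $X$ found above. ∎

Finally we estimate the error of (1) for affine equalities. For $0\le\alpha\le1$, let $\mathcal C_\alpha$ be the class of problems satisfying (c₁)–(c₃) in which $X_1,U_1$ are bounded and $\tilde g=(\tilde g_j)$, $\tilde h=(\tilde h_\ell)$ are affine. If $\alpha>0$, we also require $g_i$ and $h_k$ to have $\alpha$-Hölder gradients near $X_1$ and $U_1$.

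For saddle points $(x_n,u_n)$ of (1), put

$$\Gamma_n=\max_{u\in U}f(x_n,u)-\min_{x\in X}f(x,u_n),\qquad E_n=r_n(r_n\rho_n)^{-2/(6+3\alpha)}.$$

Since $(x_n,u_n)$ may be infeasible, the gap $\Gamma_n$ may be negative. We bound it from above, together with the infeasibility.

**THEOREM 4.** Let $0<\rho_n\le r_n\to0$.

(a) For each problem in $\mathcal C_\alpha$ there is a constant $C$ such that, for large $n$,

$$\Gamma_n\le C\big(\sqrt{r_n}+E_n\big),\qquad|\tilde g(x_n)|+|\tilde h(u_n)|\le C\big(\sqrt{\rho_n}+(r_n\rho_n)^{1/3}\big).$$

(b) Let $\alpha>0$. All cluster points solve Prob. (O), for every problem in $\mathcal C_\alpha$, if and only if $r_n^{2+3\alpha/2}/\rho_n\to0$.

(c) For $\rho_n=r_n$, part (a) gives

$$\Gamma_n\le C\,r_n^{\min\{1/2,\ (2+3\alpha)/(6+3\alpha)\}},$$

and no larger exponent is valid for every problem in $\mathcal C_\alpha$.

PROOF. We omit the index of $r,\rho,E$ and put $\tau=(r\rho)^{1/3}$. Then

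$$\tau\le r^{2/3},\qquad \tau^2/\rho=r/\tau,\qquad E=r\tau^{-2/(2+\alpha)}.$$

The letter $C$ denotes constants independent of $n$ and $x$, and $n$ is large.

(a) We shall find numbers $m_n$, with $0\le m_n\le\inf A_n$ and $m_n\le Cr/\tau$, such that each $x\in X$ admits $y\in X_1^0$ with

$$|y-x|\le C\sqrt r,\qquad A_n(y)\le m_n+C(\sqrt r+E).\tag{12}$$

This and its counterpart for $u$ suffice. Indeed, a finite convex-concave function is Lipschitz on compact sets [7, Theorem 35.1], so (8) with $\varepsilon_n=0$ gives the bound on $\Gamma_n$. Since $E\le r/\tau$, it also gives $A_n(x_n)+B_n(u_n)\le C(1+r/\tau)$. Hence $|\tilde g(x_n)|^2+|\tilde h(u_n)|^2\le C(\rho+\tau^2)$.

Fix $x^0\in X_1^0$. If $\alpha=0$, take $m_n=0$ and $y=(1-\tau)x+\tau x^0$. Then $g_i(y)\ge\tau g_i(x^0)$ and $\tilde g(y)=\tau\tilde g(x^0)$, which gives (12).

Let $\alpha>0$, and let $N$ be the set of $i$ for which $g_i$ vanishes identically on $X$. By averaging, choose $\bar x\in X$ with $g_i(\bar x)>0$ for all $i\notin N$.

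If $i\in N$ and $x,x'\in X$, then $\langle\nabla g_i(x),x'-x\rangle=0$. The nonnegative function $\langle\nabla g_i(x),\cdot-x\rangle-g_i$ thus vanishes at $x'$, and so does its gradient. Hence $\nabla g_i$ has a constant value $v_i$ on $X$, and

$$\langle v_i,\xi\rangle-C|\xi|^{1+\alpha}\le g_i(x+\xi)\le\langle v_i,\xi\rangle\qquad(x\in X,\ i\in N).\tag{13}$$

The left inequality holds for small $\xi$, and the right one for all $\xi$.

We split $N$ as in the Goldman–Tucker theory of linear inequalities. Let $M$ be the linear part of $\tilde g$, and put

$$R=\{\xi:M\xi=0,\ \langle v_i,\xi\rangle\ge0\ (i\in N)\}.$$

Let $N_1$ consist of the $i\in N$ with $v_i\perp R$, and let $N_2=N\setminus N_1$. Choose $\xi_2\in R$ with $\langle v_i,\xi_2\rangle\ge1$ for all $i\in N_2$. Consider

$$H(\xi)=\sum_{i\in N_1}\frac1{\langle v_i,\xi\rangle}+|M\xi|^2$$

on the set where all denominators are positive. By (13), this set contains $x^0-\bar x$.

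The function $H$ depends only on $T\xi=\big((\langle v_i,\xi\rangle)_{i\in N_1},M\xi\big)$, and $T\xi$ is bounded along a minimizing sequence. Otherwise, normalizing in the closed range of $T$, we would find $\xi$ with $M\xi=0$ and with the numbers $\langle v_i,\xi\rangle$, $i\in N_1$, nonnegative and not all zero. Adding a large multiple of $\xi_2$ would then give a point of $R$ contradicting the definition of $N_1$. The denominators also stay away from zero along a minimizing sequence. So $H$ attains its minimum at some $\xi_1$.

Put $m_n=(r/\tau)H(\xi_1)$. For $y\in X_1^0$, (13) gives

$$A_n(y)\ge\frac r\tau H\Big(\frac{y-\bar x}\tau\Big)\ge m_n .$$

Now let $\eta=\min\{\sqrt r,\tau^{2/(2+\alpha)}\}$, so that $\tau/\eta\to0$ and $\eta^{1+\alpha}/\tau\to0$. For $x\in X$ put

$$y=(1-c\sqrt r)\,x+c\sqrt r\,\bar x+\tau\xi_1+\eta\xi_2 .$$

If $c$ is a large fixed constant, concavity and local Lipschitz continuity give $g_i(y)\ge\sqrt r$ for $i\notin N$. By (13),

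$$g_i(y)\ge\eta/2\quad(i\in N_2),\qquad g_i(y)\ge\tau\langle v_i,\xi_1\rangle-C\eta^{1+\alpha}>0\quad(i\in N_1).$$

Also $\tilde g(y)=\tau M\xi_1$. Consequently

$$A_n(y)-m_n\le C\Big(\sqrt r+\frac r\eta+\frac{r\eta^{1+\alpha}}{\tau^2}\Big).$$

Since $\eta^{2+\alpha}\le\tau^2$, the last term is at most $r/\eta=\max\{\sqrt r,E\}$. This proves (12).

(b) The stated condition is equivalent to $E\to0$. If it holds, (a) shows that every cluster point is feasible and has nonpositive gap, so it is a saddle point.

For the converse, use the constraints (11) with a new $\Omega$. Take a finite convex function equal to $|y|^{1+\alpha}/w^\alpha$ on the rectangle $|w-1|\le3/4$, $|y|\le3/4$. Since $|y|^{1+\alpha}/w^\alpha$ is convex for $w>0$, the supremum of its tangent planes over that rectangle will do. Let

$$\tilde g=z,\qquad\tilde h=0,\qquad f=(w-1)^{2\nu}-u^2,$$

where $\nu$ is a positive integer. This problem belongs to $\mathcal C_\alpha$, and its only solution is $(x^\circ,0)$.

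Suppose $x_n\to x^\circ$. Write $x_n=(w,y,z)$, $t=z-\Omega(w,y)$ and $\lambda=r/t^2$. For large $n$, the function $g_3$ is constant near $x_n$, so stationarity gives

$$\lambda=\frac{2z}\rho,\qquad\frac r{y^2}=(1+\alpha)\lambda\Big(\frac yw\Big)^{\alpha},\qquad2\nu(w-1)^{2\nu-1}=\alpha\lambda\Big(\frac yw\Big)^{1+\alpha}.$$

The first equation and $t\le z$ give $t\le\tau$. The second then gives $y\le C\tau^{2/(2+\alpha)}$. The last two together give

$$2\nu(w-1)^{2\nu-1}=\frac{\alpha r}{(1+\alpha)wy}\ge\frac EC.\tag{14}$$

Thus $x_n\to x^\circ$ forces $E\to0$. If $E\not\to0$, the bounded sequence $(x_n,u_n)$ has a cluster point which is not a solution.

(c) For $\rho=r$ we have $E=r^{(2+3\alpha)/(6+3\alpha)}$. If $\alpha>0$, then $x_n\to x^\circ$ in the last example, and (14) gives

$$\Gamma_n\ge(w-1)^{2\nu}\ge E^{2\nu/(2\nu-1)}/C.$$

As $\nu$ is arbitrary, no exponent above $(2+3\alpha)/(6+3\alpha)$ is valid. These examples also belong to $\mathcal C_0$, so letting $\alpha\downarrow0$ excludes exponents above $1/3$ in that class.

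To exclude exponents above $1/2$, take $x\in\mathbb R$, $f=x-u^2$, $g_1=x$, $g_2=1-x$, $h_1=1-u^2$ and trivial equalities. Then $x_n\to0$ and $r/x_n^2=1+r/(1-x_n)^2$, so $\Gamma_n\ge x_n\sim\sqrt r$. ∎

## CONCLUSION

Under (c₁)–(c₃), conditions (p₁) and (p₂) describe exactly the methods, in the class defined above, whose cluster points are always saddle points (Theorems 1 and 3). For these methods the solutions of Prob. (A) exist for large $n$ and approach the solution set of Prob. (O), whenever that set is nonempty and bounded (Theorem 2). In particular they converge if the solution is unique.

Sasai's method is among them, with no change in its penalty function. When the inequalities are strictly solvable and define bounded sets, it needs neither Slater's condition nor consistency of the equalities (Corollary 1).

For bounded feasible problems with affine equalities, the best exponent in the upper bound for its duality gap is $1/3$ without smoothness. It rises to $1/2$ when the inequality constraints have Hölder gradients of order at least $2/3$ (Theorem 4).

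## REFERENCES

[1] Fiacco, A. V. and McCormick, G. P.: Extensions of SUMT for nonlinear programming: equality constraints and extrapolation, *Management Science*, 12 (1966), pp. 816–828.

[2] Sasai, H.: A computational algorithm for minimax problems with constraints (received May 1976, revised November 1976).

[3] Hartung, J.: An extension of Sion's minimax theorem with an application to a method for constrained games, *Pacific J. Math.*, 103 (1982), pp. 401–408.

[4] Attouch, H. and Wets, R. J.-B.: A convergence theory for saddle functions, *Trans. Amer. Math. Soc.*, 280 (1983), pp. 1–41.

[5] Haeser, G., Hinder, O. and Ye, Y.: On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods, *Math. Programming*, 186 (2021), pp. 257–288; arXiv:1707.07327.

[6] Popov, L. D.: Search of generalized solutions to improper linear and convex programming problems using barrier functions, *Bull. Irkutsk State Univ., Ser. Math.*, 4, No. 2 (2011), pp. 134–146 (in Russian).

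[7] Rockafellar, R. T.: *Convex Analysis*, Princeton Univ. Press, Princeton, N.J., 1970.

[8] Gilbert, J. C., Gonzaga, C. C. and Karas, E.: Examples of ill-behaved central paths in convex optimization, *Math. Programming*, 103 (2005), pp. 63–94.
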